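\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propos}{Proposition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\pf}[1][]{\noindent{\em Proof#1:}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{A Third Attractor in the Stochastic Shallow Lake Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the stochastic attractors of the optimally managed shallow lake with recycling rate $x^2/(1+x^2)$, that is, the modes of the stationary law of the logarithm of the phosphorus level. There are at most four whenever the welfare is finite, and three do occur. For an irreversible lake whose ecological services carry a large enough weight, we identify a critical discount rate $\rho_*$, which is a Kramers rate with a logarithmic correction. As the noise vanishes, there are exactly three attractors if the discount rate is asymptotic to $\gamma\rho_*$ with $1<\gamma<2$, and exactly two if $0<\gamma<1$ or $2<\gamma<\infty$. We do not decide whether four can occur.\\
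\\
{\em AMS 2020 Mathematics Subject Classification}: 93E20, 60H10, 49L12, 91B76\\
\\
{\em Keywords}: Shallow lake, Stochastic attractor, Small noise, Optimal stochastic control
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to count the regimes of an optimally managed shallow lake in a random environment. A lake that receives phosphorus is the standard example of an ecosystem with two stable states, a clear one and a turbid one. Its management is a standard example of a nonconvex problem in economics; see \cite{CLB} and \cite{MXZ}.

In the model of Kossioris, Loulakis and Souganidis \cite{KLS}, the phosphorus level solves
\begin{equation}\label{sde}
dx(t)=\big(u(t)-bx(t)+r(x(t))\big)dt+\sigma x(t)\,dW(t),\qquad r(x)=\frac{x^2}{1+x^2}.
\end{equation}
Here $u>0$ is the load chosen by the manager, $b$ is the rate of loss and $r$ accounts for recycling from the sediment. The lake is called irreversible if $b<1/2$, because without noise a turbid lake then stays turbid even when all loading stops. Given a discount rate $\rho$ and a weight $c$ for the ecological services, the welfare function is
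\begin{equation}\label{welfare}
V(x)=\sup_u\ \EE\left[\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)\,dt\right],\qquad x(0)=x.
\end{equation}
It was characterized in \cite{KLS}, and for general $c$ in \cite{KL1}, as a solution of
$$\rho V=\big(r(x)-bx\big)V'-\ln(-V')-1-cx^2+\tfrac12\sigma^2x^2V''.\leqno\mathrm{(HJB)}$$

When $\sigma=0$, the phase plane analysis of \cite{W} and \cite{KW} finds one or two attracting optimal steady states. When $\sigma>0$, Grass, Kiseleva and Wagener \cite{GKW} replace steady states by {\em stochastic attractors}. These are the local maxima of a coordinate-free version of the stationary density, which for \eqref{sde} is the stationary density of $\ln x$. They are computed in \cite{GKW} from formal expansions in $\sigma$, and by Koutsimpela and Loulakis \cite{KL1} with a convergent numerical scheme. An Arrhenius law for the transitions between two attractors is proved in \cite{KL2}, for a fixed discount rate. As far as we know, no bound on the number of attractors has been proved, and no more than two have been reported.

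It is natural to ask whether two is the maximum. Multiplicative noise can create modes in general \cite{HL}, but it does not do so here by itself. Under a constant load $u$, the critical points of the density of $\ln x$ solve $u=(b+\sigma^2/2)x-r(x)$, which is a cubic equation, so there are at most two attractors. Any further attractor has to come from the way the manager responds to the noise.

We show that this response can split either of the two classical regimes, and that the total number of attractors never exceeds four. The turbid regime splits when the lake is irreversible, $c$ is large enough, the noise is small and $\rho$ lies in an explicit window of exponentially small rates. The new attractor is a moratorium: the load is almost zero, and the manager waits for a rare fluctuation to restore the lake. We find both ends of the window to leading order, prefactor included, and their ratio is two. The clear regime splits for certain parameters with $b$ small and $\rho/b$ large. There the new attractor lies just below the tipping point.

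The upper bound comes from a Sturm-type comparison, in the spirit of the variation diminishing principle \cite{Kar}, which reduces the count to the sign changes of a rational function. The small noise analysis uses Laplace's method as in Kramers' problem \cite{Kr}. Its special feature is that $V'$ becomes exponentially large on a whole interval. The locally uniform gradient bounds on which \cite{KL2} relies therefore fail, and the logarithm in (HJB) enters the leading order of the answer.

\section{The general setting and the main results}

The admissible controls are those of \cite{KLS}. Throughout, $b,c,\rho>0$ and
\begin{equation}\label{finite}
0<\sigma^2<\rho+2b,
\end{equation}
the upper bound being the condition for $V$ to be finite. We use the following facts from \cite{KLS}, \cite[Propositions 2 and 3]{KL1} and \cite[Theorem 3 and Proposition 4.2]{KL2}. The function $V$ belongs to $C^1([0,\infty))\cap C^2((0,\infty))$ and solves (HJB), the feedback $u=-1/V'(x)$ is optimal, and
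\begin{equation}\label{known}
-K(1+x^2)\le V(x)\le\frac1\rho\ln\frac{b+\rho}{\sqrt{2ec}},\qquad -V'(x)\ge\frac{2cx}{\rho+2b-\sigma^2}.
\end{equation}
The control $u\equiv1$ shows that $K$ can be chosen locally uniformly in the parameters.

We identify a state $x$ with $y=\ln x$ and set
\[
a=\frac{\sigma^2}2,\qquad B=b+a,\qquad h(y)=B-\frac1{2\cosh y},\qquad P(y)=-e^yV'(e^y).
\]
The optimal dynamics become $dy=(1/P-h)\,dt+\sigma\,dW$, and their stationary density (see \cite[Proposition 5]{KL1}) is a multiple of
\[
I(y)=\exp\Big(\frac1a\int_0^y\big(1/P-h\big)\Big).
\]
Following \cite{GKW}, we call the local maxima of $I$ {\em attractors} and its local minima {\em thresholds}. Thus $hP-1$ changes sign from $-$ to $+$ at an attractor, and from $+$ to $-$ at a threshold. By (HJB), $hP$ is real analytic. It tends to $0$ at $-\infty$ and to $+\infty$ at $+\infty$. Hence there are finitely many attractors, and they alternate with the thresholds.

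If $B\le1/2$, then $h$ vanishes at $\pm\eta$, where $\cosh\eta=1/(2B)$ and $\eta\ge0$, and we put
\[
\la=h'(\eta)=B\sqrt{1-4B^2}.
\]
For the unloaded lake, $-\eta$ is the tipping point and $\eta$ is the turbid equilibrium. Since $h\le0$ between them, every attractor is either {\em clear}, meaning $y<-\eta$, or {\em turbid}, meaning $y>\eta$.

Our first result holds for every noise level allowed by \eqref{finite}.

\begin{thm}\label{bound}
There are at most four attractors. If $B\le1/2$, there are one or two turbid attractors and at most two clear ones. If in addition $\rho\le\la$, there is at most one clear attractor, and so there are at most three in all.
\end{thm}

For the next two results we fix $b<1/2$ and $c$, and let $\sigma\to0$. Define
\[
\Phi(y)=\int_\eta^yh,\qquad H=\Phi(-\eta)=\arccos(2B)-2B\eta,\qquad \kappa=\frac\la{2\pi}e^{-H/a},\qquad L=\ln\frac1\sigma .
\]
The number $\kappa$ is the Kramers rate at which an unloaded turbid lake recovers. Where $h>0$, let
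\[
w(y)=\ln h(y)+y-ce^{2y}.
\]
A subscript $0$ denotes the value at $\sigma=0$. In particular, $w_0=\ln(bx-r(x))-cx^2$ is the benefit per unit time of holding the deterministic lake at $x$.

Let $y_s<-\eta_0$ be given by the equal area rule $\Phi_0(y_s)=0$, and set
\[
w_-=\max_{y\le y_s}w_0,\qquad w_+=\max_{y>\eta_0}w_0,\qquad \Delta=w_--w_+ .
\]
The maxima are attained at unique points $y_-$ and $y_+$; see the remark after Lemma \ref{shape}. The restriction $y\le y_s$ says that the barrier which protects the clear lake is at least as high as the one which traps the turbid lake. As a function of $c$, $\Delta$ increases strictly from $-\infty$ to $+\infty$, so $\Delta>0$ exactly when $c$ exceeds a number depending on $b$. In that case the critical discount rate is
\begin{equation}\label{rhostar}
\rho_*=\frac{\Delta\,\kappa}{\ln(1/\sigma)} .
\end{equation}

\begin{thm}\label{window}
Fix $b<1/2$ and $c$ with $\Delta>0$. Let $\rho=\rho(\sigma)$ be bounded, with $\rho/\rho_*\to\gamma\in[0,\infty]$ as $\sigma\to0$. The following hold for all small $\sigma$.\\[1mm]
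(i) If $\gamma<1$, there is exactly one turbid attractor, and it converges to $\eta_0$.\\[1mm]
(ii) If $1<\gamma<2$, there are exactly two turbid attractors. They converge to $\eta_0$ and $y_+$, and the threshold between them converges to $\eta_0$.\\[1mm]
(iii) If $\gamma>2$, there is exactly one turbid attractor. It converges to $y_+$ if $\gamma<\infty$.\\[1mm]
(iv) If $\gamma<\infty$, there is exactly one clear attractor, and it converges to $y_-$.\\[1mm]
In (i) and (ii), the optimal load at the attractor near $\eta_0$ is of order $\sigma/\ln(1/\sigma)$. If instead $\Delta<0$ and $\rho(\sigma)$ is bounded, there is exactly one turbid attractor for all small $\sigma$.
\end{thm}

At the lower end of the window, all three wells can be deep.

\begin{thm}\label{deep}
Fix $b<1/2$, $c$ with $\Delta>0$, and $\bar y\in(\eta_0,y_+)$. There exist $\delta>0$ and $\rho(\sigma)\sim\rho_*$ such that, for all small $\sigma$, there are exactly three attractors. They converge to $y_-$, $\eta_0$ and $y_+$, and the thresholds converge to $-\eta_0$ and $\bar y$. The value of $I$ at each attractor is at least $e^{\delta/\sigma^2}$ times its value at any adjacent threshold.
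\end{thm}

In this situation the stationary density of $x$ itself, a multiple of $I(\ln x)/x$, also has at least three modes. Our last theorem shows that the bound on the clear attractors is attained as well.

\begin{thm}\label{brink}
There is a constant $\beta_0>2$ with the following property. For all $\alpha\in(0,1)$ and $\beta\ge\beta_0$ there exists $B\in(0,1/10]$ such that the lake with
\[
\sigma^2=2\alpha B,\qquad b=(1-\alpha)B,\qquad\rho=\beta B,\qquad c=4(\beta+2)/B^2
\]
has two clear attractors, and hence at least three attractors.
\end{thm}

Theorems \ref{window} and \ref{deep} rest on the next proposition, which describes the welfare function and the optimal load for small noise. Let $\cN$ be the standard normal distribution function, and define the following functions of $y$:
\begin{equation}\label{defF}
z=(y-\eta)\sqrt{\la/a},\qquad \nu=\sqrt{\frac\la{2\pi a}}\;e^{-\Phi/a},\qquad F=\frac{a\nu P}L .
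\end{equation}

\begin{propos}\label{limit}
Fix $b<1/2$ and $c$ with $\Delta>0$. Let $\rho(\sigma)$ be bounded, with $\rho/\rho_*\to\gamma\in[0,\infty]$ as $\sigma\to0$, and put $\theta=\min(1,1/\gamma)$.\\[1mm]
(i) $F-(\theta-\cN(z))^+\to0$, locally uniformly for $y\in(y_s,\infty)$.\\[1mm]
(ii) If $\gamma<\infty$, then, locally uniformly for $y\ne-\eta_0$,
\[
\rho V(e^y)\longrightarrow\begin{cases}w_-&\text{if }y<-\eta_0,\\ w_--\Delta\min(\gamma,1)&\text{if }y>-\eta_0.\end{cases}
\]
\end{propos}

Informally, a moratorium costs $L$ per unit time, lasts about $1/\kappa$ and gains $\Delta/\rho$, so it pays when $\rho<\rho_*$. For $\rho>\rho_*$ the manager keeps the load this low only in the lowest fraction $\theta=\rho_*/\rho$ of the Gaussian fluctuations around $\eta$. This still produces an attractor as long as the fraction exceeds one half.

Proposition \ref{limit} is proved in Section 3, Theorems \ref{bound}--\ref{deep} in Section 4, and Theorem \ref{brink} in Section 5.

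\section{The proof of Proposition \ref{limit}}

\noindent{\bf The equation in the logarithmic variable.} Set $m(y)=\rho V(e^y)$ and $q=1+m-y+ce^{2y}$. For all values of the parameters, (HJB) reads
\begin{equation}\label{ode}
aP'=hP-\ln P-q,\qquad m'=-\rho P .
\end{equation}
Where $h>0$, we put $Q=1/h$ and rewrite the first equation as
\begin{equation}\label{ode2}
aP'=\phi(hP)+w-m,\qquad \phi(s)=s-1-\ln s\ge0 .
\end{equation}
It follows that
\begin{equation}\label{gamma}
a(P-Q)'=\Gamma\quad\text{wherever }hP=1,\qquad\text{with }\ \Gamma=w-m-aQ' .
\end{equation}
In particular, $\Gamma\ge0$ at attractors and $\Gamma\le0$ at thresholds.
\medskip

\noindent{\bf Estimates for small noise.} In the rest of this section $b<1/2$ and $c$ are fixed, $\sigma\to0$ along a sequence, $\rho$ is bounded and $\rho L/\kappa\to\tau\in[0,\infty]$. We pass to subsequences when needed, and we make no assumption on the sign of $\Delta$ until the end. All statements refer to small $\sigma$. Bounds are uniform in $\sigma$, and $K$ denotes a positive constant that may change from line to line.

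By \eqref{known}, $m\le K$ and $P\ge e^{2y}/K$. Hence there is a fixed $Y$ such that $hP>1$ on $[Y,\infty)$.

\begin{lemma}\label{apriori}
(i) $P$ is bounded on compact subsets of $(\eta_0,\infty)$.\\
(ii) If $P$ is bounded near a point $y_1$ with $h_0(y_1)>0$, then $\liminf m(y)\ge w_0(y_1)$ for all $y<y_1$.\\
Consequently, $m$ and $q$ are bounded on compact subsets of $\RR$.
\end{lemma}

\pf Let $y_0>\eta_0$, so that $h\ge2\eps$ on $[y_0,\infty)$ for some fixed $\eps>0$. There is $K_1$ such that $\ln P+q\le\eps P$ whenever $y\ge y_0$ and $P\ge K_1e^{2y}$. At such points $P'\ge\eps P/a\ge3P$. So if $P\ge K_1e^{2y}$ at one point $y\ge y_0$, the inequality persists and $P$ grows at least like $e^{3y}$. This contradicts the lower bound on $V$ in \eqref{known}, and (i) follows.

For (ii), integrate \eqref{ode2} over a short interval $S$ around $y_1$ to get $\int_S(w-m)\le Ka$, and recall that $m$ is decreasing.\epf

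\begin{lemma}\label{profile}
Along a subsequence there is $\theta\in[0,1]$ such that $F-(\theta-\cN(z))^+\to0$, locally uniformly in $(y_s,\infty)$.
\end{lemma}

\pf Fix $S=[y_1,y_2]$ with $y_s<y_1<0$ and $y_2>\eta_0$. On $S$ we have $\Phi\ge(y-\eta)^2/K$, so Laplace's method gives
\begin{equation}\label{laplace}
\sup_{y\in S}\Big|\int_{y_1}^y\nu-\cN(z)\Big|\to0,\qquad\int_S\frac{\nu\,\Phi}a\le K .
\end{equation}
By \eqref{defF}, $\ln P=\ln F+\Phi/a+L+o(L)$. Therefore \eqref{ode} yields, uniformly on $S$,
\begin{equation}\label{Fprime}
F'=-\frac\nu L(\ln P+q)=-\nu\Big(1+o(1)+\frac{\ln F+\Phi/a}L\Big).
\end{equation}
Lemma \ref{apriori} shows that $F(y_2)\to0$. Integrating \eqref{Fprime} backwards from $y_2$ and using $\ln F\le F$, we find $\max_SF\le K+(K/L)\max_SF$. Thus $F$ is bounded.

Let $\eps>0$. On the set $\{F\ge\eps\}$ we have $F'<0$ by \eqref{Fprime}, so this set is empty or an initial segment of $S$. By \eqref{laplace} and \eqref{Fprime}, $F=F(y_1)-\cN(z)+o(1)$ on it. On the rest of $S$ we have $0<F<\eps$ and $F(y_1)-\cN(z)\le\eps+o(1)$. As $\eps$ is arbitrary,
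\[
F-\big(F(y_1)-\cN(z)\big)^+\to0\quad\text{uniformly on }S.
\]
Choose a subsequence along which the value of $F$ at $y=0$ has a limit $\theta$. Evaluating at $y=0$ gives $F(y_1)\to\theta$, for every choice of $S$. Evaluating at $y_2$ gives $\theta\le1$.\epf

Lemma \ref{profile} says little about $hP$ where $F$ is small. The next lemma supplies the missing information.

\begin{lemma}\label{persist}
There is $\delta_0>0$ with the following property. If $\xi=\xi(\sigma)\in(\eta,\eta+\delta_0]$ satisfies $(hP)(\xi)\ge1$ and $z(\xi)\to\zeta\in[0,\infty]$, then $\theta\ge\cN(\zeta)$.
\end{lemma}

\pf Choose a constant $P_1$ with $\ln P_1+q\ge2$ on $[0,\eta+1]$, and then $\delta_0<1$ with $hP_1\le1$ on $[0,\eta+\delta_0]$. In the latter interval, \eqref{ode} shows that $P'<0$ wherever $P=P_1$. Since $P(\xi)\ge P_1$, it follows that $P\ge P_1$ on $[0,\xi]$. By \eqref{Fprime}, $F'\le-\nu/L$ there.

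Fix a real number $\zeta'<\zeta$. On the part of $[0,\xi]$ where $z\le\zeta'$, integration from $\xi$ gives $F\ge1/(KL)$. Inserting this in \eqref{Fprime}, we obtain $F'\le-(1-o(1))\nu$ on that part. A second integration yields $\theta\ge\cN(\zeta')$.\epf

\begin{lemma}\label{jump}
$P$ is bounded on compact subsets of $(-\infty,y_s)$, and $P=o(L/\kappa)$ locally uniformly in $\RR\setminus\{-\eta_0\}$. Moreover, for $y_1<-\eta_0<y_2$,
\begin{equation}\label{drop}
m(y_1)-m(y_2)=\big(\theta+o(1)\big)\rho L/\kappa .
\end{equation}
\end{lemma}

\pf By \eqref{defF},
\begin{equation}\label{Pform}
P=\sqrt{\frac{2\pi}{a\la}}\;L\,F\,e^{\Phi/a}.
\end{equation}
If $\delta$ is small, then $\Phi_0<H_0$ on $(-\infty,\eta_0+\delta]\setminus\{-\eta_0\}$. Lemmas \ref{apriori} and \ref{profile} therefore give $P=o(L/\kappa)$ locally uniformly in $(y_s,\infty)\setminus\{-\eta_0\}$.

Next take $y'<y_s<y''<-\eta_0$ and $0<\eps<h_0(y'')$. There is a constant $P_2$ such that $aP'\ge(h-\eps)P>0$ at all points of $[y',y'']$ where $P\ge P_2$. If $P(y)\ge P_2$, this differential inequality holds from $y$ to $y''$. Since $a\ln P(y'')\le\Phi(y'')+o(1)$ by \eqref{Pform}, we conclude that
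\[
P\le\max\Big\{P_2,\ \exp\frac{\Phi+\eps(y''-y')+o(1)}a\Big\}\quad\text{on }[y',y''].
\]
Now $\eps$ is arbitrarily small, and $\Phi_0<0$ on $(-\infty,y_s)$. This proves the first two assertions.

Finally, near $-\eta_0$ we have $F\to\theta$, while $\Phi$ has its maximum $H$ at $-\eta$, with $\Phi''(-\eta)=-\la$. Laplace's method applied to \eqref{Pform} gives $\int_{y_1}^{y_2}P=(\theta+o(1))L/\kappa$, which is \eqref{drop}.\epf

\noindent{\bf The limit of the welfare function.} Suppose that $\tau<\infty$. By Lemma \ref{jump}, $m'=-\rho P\to0$ locally uniformly away from $-\eta_0$. Along a subsequence, $m$ converges to a constant $m_-$ to the left of $-\eta_0$, and to a constant $m_+$ to the right. Lemmas \ref{apriori} and \ref{jump} give
\begin{equation}\label{mpm}
m_-\ge w_-,\qquad m_+\ge w_+,\qquad m_--m_+=\theta\tau .
\end{equation}

\begin{lemma}\label{slack}
Suppose that $\tau<\infty$.\\
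(i) If $m_+>w_+$, then $hP>1$ on $[y_0,\infty)$ for each fixed $y_0>\eta_0$, and $\theta=1$.\\
(ii) If $\theta>0$, then $m_-=w_-$ and the smallest attractor converges to $y_-$.
\end{lemma}

\pf (i) The hypothesis implies $\Gamma<0$ on $[y_0,Y]$. If $P-Q$ had a zero in this interval, \eqref{gamma} would give $\Gamma\ge0$ at the last one. Hence $hP>1$ on $[y_0,\infty)$, and Lemma \ref{persist} applies with $\zeta=\infty$.

(ii) By \eqref{Pform}, $hP\to\infty$ at each point of $(y_s,-\eta_0)$. So the smallest attractor $\xi$ satisfies $\limsup\xi\le y_s$. Since $\Gamma(\xi)\ge0$, $Q'(\xi)>0$ and $m$ is decreasing,
\[
w(\xi)\ge m(\xi)\ge m_-+o(1).
\]
Because $w(y)\le\ln B+y$, the points $\xi$ stay bounded. Any limit point $\xi_0$ satisfies $\xi_0\le y_s$ and $w_0(\xi_0)\ge m_-\ge w_-$. Thus $\xi_0=y_-$ and $m_-=w_-$.\epf

\pf[ of Proposition \ref{limit}] Now $\Delta>0$ and $\tau=\gamma\Delta$. If $\gamma=\infty$, then \eqref{drop} and the local boundedness of $m$ force $\theta=0$.

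Let $\gamma<\infty$. If $\theta$ were $0$, then \eqref{mpm} and Lemma \ref{slack}(i) would give $w_-\le m_-=m_+=w_+$, contrary to $\Delta>0$. So $\theta>0$, $m_-=w_-$ and
\[
0\le m_+-w_+=\Delta(1-\theta\gamma).
\]
By Lemma \ref{slack}(i), either $\theta\gamma=1$ or $\theta=1$. As $\theta\le1$ and $\theta\gamma\le1$, this means $\theta=\min(1,1/\gamma)$, and then $m_+=w_--\Delta\min(\gamma,1)$. These limits do not depend on the subsequence.\epf

The same relations show that
\begin{equation}\label{negative}
\theta=0\quad\text{if }\Delta<0 .
\end{equation}
Indeed, $\theta>0$ implies $\tau<\infty$ by \eqref{drop}, and then $w_-=m_-\ge m_+\ge w_+$.

\section{The number of attractors}

We return to general parameters. Where $h>0$, define
\[
T=h\,(aQ''-w').
\]
This function does not involve $V$, yet it controls the attractors.

\begin{lemma}\label{sturm}
If $y_1<y_2$ are attractors in the same component of $\{h>0\}$, there are points $y_1<s_1<s_2<y_2$ with $T(s_1)>\rho>T(s_2)$.
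\end{lemma}

\pf Since $m'=-\rho P$, we have $\Gamma'=\rho(P-Q)-Q(T-\rho)$. Let $y_3$ be the first zero of $P-Q$ after $y_1$. Then $P>Q$ on $(y_1,y_3)$, and $\Gamma(y_1)\ge0\ge\Gamma(y_3)$ by \eqref{gamma}. So $\Gamma'(s_1)\le0$ for some $s_1\in(y_1,y_3)$, and $T(s_1)>\rho$. The same argument, with the signs reversed, applies between $y_2$ and the last zero of $P-Q$ before it.\epf

Put $k=1/(2B)$, $C=\cosh y=(x+x^{-1})/2$ and $g(x)=Bx-r(x)$. Then $BQ=C/(C-k)$, and a computation gives
\begin{equation}\label{T}
T=a\Lambda+2cxg-g_x,
\end{equation}
where
\begin{equation}\label{Lambda}
\Lambda=\frac{Q''}Q=\frac{k(C^2+kC-2)}{C(C-k)^2}=\frac k{C-k}+\frac{2k^2}{C(C-k)}+\frac{2k(k^2-1)}{C(C-k)^2}.
\end{equation}

\begin{lemma}\label{shape}
Let $B\le1/2$ and $a\ge0$, and regard $T$ as a function of $x$.\\
(i) $T$ is convex on $(e^\eta,\infty)$.\\
(ii) $T_x/x$ is convex on $(0,e^{-\eta})$.\\
(iii) If $x<e^{-\eta}$ and $T_x(x)\le0$, then $T(x)>\la$.
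\end{lemma}

\pf Here $k\ge1$, so the coefficients in the sum \eqref{Lambda} are nonnegative. We shall use
\[
r_{xx}=\frac{2-6x^2}{(1+x^2)^3},\qquad r_{xxx}=\frac{24x(x^2-1)}{(1+x^2)^4}.
\]

(i) Let $\psi$ be one of $(C-k)^{-1}$, $C^{-1}(C-k)^{-1}$ and $C^{-1}(C-k)^{-2}$. It is log-convex in $C$, and $-\psi_C/\psi\ge1/(C-k)$. Hence $\psi_{CC}\ge|\psi_C|/(C-1)$ and, as $x>1$,
\[
x^2\psi_{xx}=(C^2-1)\psi_{CC}+\psi_C/x\ge C|\psi_C|\ge0 .
\]
So $\Lambda$ is convex. Next, $(-g_x)_{xx}=r_{xxx}>0$. Finally, since $x>1$ and $h>0$,
\[
(xg)_{xx}=2B-\frac{2x(3-x^2)}{(1+x^2)^3}\ge2B-\frac x{1+x^2}>0 .
\]

(ii) For $n\ge1$, the coefficient of $x^n$ in
\[
\frac1{C-k}=\frac{2x}{(1-e^\eta x)(1-e^{-\eta}x)}
\]
is at least $2$, while in $1/C=2x/(1+x^2)$ it is at most $2$. The difference of the two functions is $k/(C(C-k))$. By \eqref{Lambda}, $\Lambda$ is therefore a power series with nonnegative coefficients on $(0,e^{-\eta})$. Thus $\Lambda\ge0$, $\Lambda_x\ge0$, and $\Lambda_x/x$ is convex. The other two terms of
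\[
T_x/x=a\Lambda_x/x+2c\,(xg)_x/x+r_{xx}/x
\]
are convex on $(0,1)$, because
\[
\Big(\frac{(xg)_x}x\Big)_{xx}=\frac{2x(15-10x^2-x^4)}{(1+x^2)^4},\qquad
\Big(\frac{r_{xx}}x\Big)_{xx}=\frac{4+20x^2+220x^4-180x^6}{x^3(1+x^2)^5}.
\]

(iii) Note that $g>0$ on $(0,e^{-\eta})$, and that $g=0$ and $g_x=-\la$ at $e^{-\eta}$. If $x\ge1/\sqrt3$, then $-g_x$ decreases on $[x,e^{-\eta}]$, and $T(x)>-g_x(x)\ge\la$.

If $x<1/\sqrt3$, then $r_{xx}(x)>0$, and $T_x\le0$ implies $2c(g+xg_x)\le-r_{xx}$ at $x$. Hence $g_x<0$ and $2cx|g_x|>r_{xx}$ there, so that
\[
T>|g_x|+\frac{r_{xx}\,g}{|g_x|}\ge\sqrt{g_x^2+2r_{xx}\,g}\qquad\text{at }x.
\]
On $[0,1]$ the function $g_x$ is convex and $r_{xx}$ is decreasing. Thus $g_x\le0$ on $[x,e^{-\eta}]$, and
\[
\la^2-g_x^2(x)=2\int_x^{e^{-\eta}}|g_x|\,r_{xx}\le2r_{xx}(x)\,g(x).
\]
The last two displays give the claim.\epf

We remark that, for $a=0$, the equation $T=\rho$ is the steady state equation of the Pontryagin system studied in \cite{W}. Let $b<1/2$ and $0\le\rho\le\la_0$. Since $T=-\la_0$ at $\eta_0$, parts (i) and (iii) show that this equation has at most one turbid and one clear solution. So the third attractor of Theorem \ref{window} has no deterministic counterpart. For $\rho=0$ we find that $w_0$ has a single critical point in each component of $\{h_0>0\}$, which proves the uniqueness of $y_\pm$.
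\medskip

\pf[ of Theorem \ref{bound}] Suppose first that $B\le1/2$. There is a turbid attractor because $hP=0$ at $\eta$. By Lemma \ref{sturm}, three attractors on the same side would make $T-\rho$ take the signs $+,-,+,-$ in this order. On the turbid side this contradicts Lemma \ref{shape}(i). On the clear side $T_x$ would take the signs $-,+,-$, contradicting Lemma \ref{shape}(ii). If there are two clear attractors, then $T=\rho$ and $T_x\le0$ at some point between them, and $\rho>\la$ by Lemma \ref{shape}(iii).

Now let $B>1/2$, so that $k<1$ and $h>0$ everywhere. With $d(x)=1-2kx+x^2$,
\[
\Lambda=\frac{2kx\big[(1+x^2)^2+2kx(1+x^2)-8x^2\big]}{(1+x^2)\,d^2}.
\]
Hence $\Pi=(1+x^2)^2d^2\,(T-\rho)$ is a polynomial in $x$ of degree ten, with leading coefficient $2cB$ and $\Pi(0)=-(\rho+B)$. In particular it has a negative root. Suppose that there are at least five attractors. By Lemma \ref{sturm}, $\Pi$ changes sign nine times on $(0,\infty)$. All its roots are then real. We write them as $\cot\omega_j$, with $0<|\omega_j|<\pi/2$ and exactly one $\omega_j$ negative.

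We evaluate $\Pi$ at the imaginary unit. By \eqref{T}, $\Pi=d^2\,[2x+(1+x^2)E]$, where $E$ is rational and $E(i)=i(2c-4a/k)$. At $x=i$ the bracket equals $2i$ and its derivative is real. Since $d(i)=-2ki$ and $d_x(i)=2i-2k$, we obtain
\[
\frac{\Pi(i)}{\Pi(0)}=\frac{8k^2i}{\rho+B},\qquad \mathrm{Re}\,\frac{\Pi_x(i)}{\Pi(i)}=-\frac2k .
\]
In terms of the roots, the left sides are $\prod e^{-i\omega_j}\sec\omega_j$ and $-\frac12\sum\sin2\omega_j$. So $\sum\omega_j\equiv-\pi/2$ modulo $2\pi$, while $\sum\omega_j>-\pi/2$. Consequently,
\begin{equation}\label{angles}
\sum\omega_j\ge\frac{3\pi}2,\qquad\prod\sec\omega_j<16k^3,\qquad\sum\sin2\omega_j=\frac4k .
\end{equation}
Jensen's inequality gives $16k^3>\sec^{10}(3\pi/20)>2$, so $1/2<k<1$.

The function $1.9\ln\sec\omega-2\omega+\sin2\omega$ is nonnegative on $(-\pi/2,\pi/2)$. Indeed, its derivative is $(1.9-2\sin2\omega)\tan\omega$. Its local minima are thus at $\omega=0$, where it vanishes, and at $2\omega=\pi-\arcsin0.95$, where it exceeds $0.07$. Summing over $j$ and using \eqref{angles}, we get
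\[
3\pi<4/k+1.9\ln(16k^3).
\]
The right side is convex in $\ln k$, and it is less than $9.32$ both at $k=1/2$ and at $k=1$. Since $3\pi>9.42$, this is a contradiction.\epf

\pf[ of Theorem \ref{window}] If $\gamma<\infty$, then $\theta>0$, and $\rho\le\la$ for small $\sigma$. So (iv) follows from Lemma \ref{slack}(ii) and Theorem \ref{bound}.

Suppose that $\gamma<2$, that is, $\theta>1/2$. For fixed $z>0$, \eqref{Pform} and Proposition \ref{limit} give
\[
hP/L\to\sqrt{2\pi}\,z\,e^{z^2/2}\big(\theta-\cN(z)\big)^+,
\]
which is positive for small $z$. As $hP=0$ at $z=0$, the smallest turbid attractor satisfies $z\to0$. By \eqref{Pform}, the load there is
\[
\frac{e^y}P\sim\frac{e^{\eta_0}\sqrt{\la_0/\pi}}{2\theta-1}\cdot\frac\sigma L .
\]

Suppose that $\gamma>1$, that is, $\theta<1$. By Lemma \ref{persist}, $hP<1$ at $\eta+\delta$ for each fixed $\delta\in(0,\delta_0]$. So there is an attractor $\xi\in(\eta+\delta,Y)$. If $\gamma<\infty$, the inequality $\Gamma(\xi)\ge0$ gives $w_0(\xi)\ge w_++o(1)$, whence $\xi\to y_+$. When $1<\gamma<2$, we have now found two turbid attractors, separated by a threshold in $(\eta,\eta+\delta)$. Theorem \ref{bound} allows no others, and (ii) is proved.

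Suppose that $\theta<1/2$. This covers the case $\gamma>2$ and, by \eqref{negative}, the case $\Delta<0$. Lemma \ref{persist} shows that $hP<1$ on all of $(\eta,\eta+\delta_0]$. Fix $\delta\in(0,\delta_0]$ with $\eta_0+\delta<y_+$. At $y=\eta+\delta$, $T$ converges to $-(h_0w_0')(\eta_0+\delta)<0$. If there were two turbid attractors, Lemma \ref{sturm} would make $T-\rho$ take the signs $-,+,-$, contradicting Lemma \ref{shape}(i). This proves (iii) and the last assertion.

It remains to exclude a second turbid attractor when $\gamma<1$. In this case $m_+>w_+$, so all turbid attractors converge to $\eta_0$ by Lemma \ref{slack}(i). In a fixed right neighbourhood of $\eta$, $h$ is comparable to $\sqrt a\,z$, $h'$ is comparable to $1$, and
\[
\Gamma=\ln h+ah'/h^2+O(1).
\]
At the larger attractor $\Gamma\ge0$ and $h\to0$, which forces $z\to0$. Then $z\to0$ also at the threshold between the two. There $F\to1/2$, so $1/h=P$ is comparable to $L/\sqrt a$ by \eqref{Pform}. Hence $\Gamma\ge L^2/K-KL>0$, which is impossible at a threshold.\epf

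\pf[ of Theorem \ref{deep}] By Theorem \ref{window}, $(hP)(\bar y)\ge1$ for $\rho=\rho_*/2$, and $(hP)(\bar y)\le1$ for $\rho=3\rho_*/2$. Lemma \ref{cont} provides $\rho(\sigma)$ between these values with $(hP)(\bar y)=1$. Since $\liminf m(\bar y)\ge w_+>w_0(\bar y)$, we have $\Gamma(\bar y)<0$. Thus $\bar y$ is a threshold between two turbid attractors. Parts (i) and (ii) of Theorem \ref{window} exclude every limit point of $\rho/\rho_*$ other than $1$.

By Theorem \ref{bound} and Theorem \ref{window}(iv) there are exactly three attractors. They converge to $y_-$, $\eta_0$ and $y_+$ by the arguments of the preceding proof. By \eqref{Pform}, $P\to\infty$ locally uniformly in $(y_s,\eta_0)$, so the first threshold converges to $-\eta_0$.

It remains to bound $\int|1/P-h|$ from below on each of the four intervals between an attractor and an adjacent threshold. For the first two this follows from $P\to\infty$. Each of the other two contains a fixed compact interval $S\subset(\eta_0,y_+)$, on which $P$ and $1/P$ are bounded. By \eqref{ode2},
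\[
K\int_S|1/P-h|\ge\int_S\phi(hP)=\int_S(m-w)+O(a)\longrightarrow\int_S(w_+-w_0)>0 .
\]
\epf

\section{A second clear attractor}

When $b$ is small, the turbid state is of order $1/b$ and the tipping point is of order $b$, so tipping is very costly. We choose $B$ so that this cost is felt only close to the tipping point.
\medskip

\pf[ of Theorem \ref{brink}] Set $X=x/B$, $Z=BP/X^2$ and
\[
\tilde h=h/B=1-X/(1+B^2X^2),
\]
so that $hP=\tilde hX^2Z$. By \eqref{known}, $Z\ge8$. Differentiating \eqref{ode} with respect to $y$, we find
\[
\beta Z-\mathcal LZ=8(\beta+2)+X^{-2},
\]
where $\mathcal L$ is the linear operator
\[
\mathcal Lf=\alpha f''+\Big(4\alpha-\tilde h+\frac1{X^2Z}\Big)f'+(4\alpha-2\tilde h-\tilde h')f .
\]
Let $X_1=0.95$ and $\bar Z=9+X^{-2}+16(X/X_1)^{60}$. If $X\le1$, or if $B=1/10$, then $|\tilde h|\le5$ and $|\tilde h'|\le5$. In both cases the bound $Z\ge8$ gives $\mathcal L\bar Z\le K\bar Z$, with an absolute constant $K$. Choose $\beta_0>19$ so large that, for $\beta\ge\beta_0$,
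\[
(\beta-K)\bar Z>8(\beta+2)+X^{-2}.
\]
Then $Z-\bar Z$ has no positive local maximum with $X<1$, and none at all if $B=1/10$. Also $Z=O(1/X)$ as $X\to0$. Therefore
\begin{equation}\label{barrier}
Z\le\bar Z\ \text{ at }X_1\quad\Longrightarrow\quad Z\le\bar Z\ \text{ for all }X\le X_1 .
\end{equation}
The quadratic bound in \eqref{known} shows that $Z<\bar Z$ along a sequence $X\to\infty$. So the hypothesis of \eqref{barrier} holds for $B=1/10$.

We claim that it fails for some smaller $B$. Otherwise $Z$ stays bounded on $1/2\le X\le X_1$ as $B\to0$. By the mean value theorem, $Z'$ is bounded at some point of this interval. At that point \eqref{ode} gives $m=2\ln B+O(1)$, and so
\begin{equation}\label{toohigh}
\rho V(B/2)\ge2\ln B-O(1).
\end{equation}
On the other hand, split the cost $cx^2$ in \eqref{welfare} into two halves. Apply the upper bound in \eqref{known} to the problem with weight $c/2$, and estimate the other half by comparison with the unloaded lake. In the time $s=Bt$ this yields
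\begin{equation}\label{toolow}
\rho V(B/2)\le2\ln B+O(1)-2\beta(\beta+2)\,\EE\int_0^\infty e^{-\beta s}X_B^2(s)\,ds,
\end{equation}
where $X_B(0)=1/2$ and
\[
dX_B=\Big(\frac{X_B^2}{1+B^2X_B^2}-(1-\alpha)X_B\Big)ds+\sqrt{2\alpha}\,X_B\,dW .
\]
Let $G(s)=\exp(\sqrt{2\alpha}\,W(s)-s)$. As $B\to0$, $X_B(s)$ converges to $G(s)/(2-\int_0^sG)$ for as long as the denominator is positive. With positive probability the denominator vanishes in finite time, and the limit is then not square integrable. By Fatou's lemma, the expectation in \eqref{toolow} tends to infinity. This contradicts \eqref{toohigh} and proves the claim.

By Lemma \ref{cont}, there is $B\le1/10$ for which $Z=\bar Z$ at $X_1$. For this $B$ we have $Z>25$ at $X_1$, and $Z<11$ at $X=0.9$ by \eqref{barrier}. Since $1-X\le\tilde h\le1.01-X$ for $X\le1$, we obtain
\[
hP\ge\tfrac{32}{27}\ \text{ at }X=\tfrac23,\qquad hP<0.99\ \text{ at }X=0.9,\qquad hP>1.1\ \text{ at }X=0.95 .
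\]
Hence there is one attractor with $X<2/3$ and another with $0.9<X<0.95$. Both are clear.\epf

For $B\le1/2$, four attractors would require both regimes to split at once, which by Theorem \ref{bound} needs $\rho>\la$. Our two constructions work in very different ranges of the parameters. We do not know whether the maximal number of attractors is three or four.

\appendix
\section{}

\begin{lemma}\label{cont}
In the range \eqref{finite}, the map $(b,c,\rho,\sigma)\mapsto V$ is continuous into $C^1_{\rm loc}((0,\infty))$.
\end{lemma}

\pf Let $V_n$ correspond to a sequence of parameters converging within this range, and let $V$ correspond to the limit. By \eqref{known}, $|V_n|\le K(1+x^2)$ and $-V_n'\ge x/K$, uniformly in $n$. On compact subintervals of $(0,\infty)$, (HJB) gives $|V_n''|\le K(1+|V_n'|)$. The mean value theorem and Gronwall's inequality then bound $V_n'$ and $V_n''$ locally. So a subsequence converges in $C^1_{\rm loc}$ to a classical solution $\tilde V$ of the limiting equation, which obeys the same bounds.

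The difference $\psi=\tilde V-V$ solves $\rho\psi=\mathcal M\psi$, where
\[
\mathcal Mf=ax^2f''+(r-bx+\mu)f'
\]
and the coefficient $\mu$, which comes from the logarithm, satisfies $0<\mu\le K/x$. By \eqref{finite}, the inequality $as(s-1)-bs<\rho$ holds for $s=0$ and $s=2$, and hence for some $s_1<0$ and some $s_2>2$. Then $(\rho-\mathcal M)x^{s_1}>0$, and $(\rho-\mathcal M)x^{s_2}$ is bounded from below. Thus $\chi=x^{s_1}+x^{s_2}+K_1$ satisfies $\rho\chi>\mathcal M\chi$ when $K_1$ is large.

For every $\eps>0$, the functions $\pm\psi-\eps\chi$ tend to $-\infty$ at both ends of $(0,\infty)$ and cannot have a positive maximum. Letting $\eps\to0$ gives $\psi=0$.\epf

\end{document}
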